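# RECOVERING JOINTLY SPARSE VECTORS VIA CUMULATIVE HARD THRESHOLDING PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simultaneous Hard Thresholding Pursuit is known to recover every $s$-row-sparse matrix $X\in\mathbb R^{N\times K}$ from $Y=AX$ when the Restricted Isometry Constant of $A$ obeys $\delta_{3s}<1/\sqrt3$. We change its selection step, so that the thresholding acts on squared row norms summed over all past iterations and retains one more index each time. The resulting algorithm succeeds in fewer than $3s$ iterations when $\delta_{3s}<\sqrt{2/3}$, and in fewer than $2s$ iterations when $\delta_{2s}<1/\sqrt2$. These are the sharp thresholds of convex minimization. With a polynomial-time initialization, the algorithm also goes beyond them: every $s$-row-sparse matrix of rank at least $r$, where $r<s$, is recovered provided that
$$\delta_{3s}<\max\Big\{\sqrt{\tfrac23},\ \sqrt{\tfrac{s}{2s-r}}\Big\}.$$
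This bound tends to one as $r/s$ tends to one. The rows of $X$ need not be random or in general position.

**Keywords:** compressive sensing, joint sparsity, thresholding, restricted isometry constants, rank awareness

## 1. INTRODUCTION

Joint sparse recovery is the task of reconstructing a matrix $X\in\mathbb R^{N\times K}$ with at most $s$ nonzero rows from $Y=AX$, where $A\in\mathbb R^{m\times N}$ and $m\ll N$. We write $M_{(i)}$ for the $i$th row of a matrix $M$ and $\operatorname{supp}(M)$ for the index set of its nonzero rows. The submatrices made of the rows and of the columns indexed by $T$ are $M_{(T)}$ and $M_T$. Guarantees are usually expressed through the Restricted Isometry Constant $\delta_t$ of $A$, the least $\delta\ge0$ for which
$$(1-\delta)\|\mathbf z\|_2^2\le\|A\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2$$
holds for every $t$-sparse vector $\mathbf z$.

In [12], Foucart extended Hard Thresholding Pursuit (HTP) to this setting. His Simultaneous Hard Thresholding Pursuit (SHTP) starts from any $s$-row-sparse $X^{[0]}$ and repeats
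$$S^{[n+1]}=\big\{\text{indices of $s$ largest }\|(X^{[n]}+A^\top(Y-AX^{[n]}))_{(i)}\|_2\big\},\tag{SHTP$_1$}$$
$$X^{[n+1]}=\operatorname{argmin}\big\{\|Y-AZ\|_F,\ \operatorname{supp}(Z)\subseteq S^{[n+1]}\big\}.\tag{SHTP$_2$}$$
He proved the following result.

**Theorem 1** ([12]). *If $\delta_{3s}<1/\sqrt3\approx0.577$, then, for every $s$-row-sparse $X$, the iterates of SHTP with $Y=AX$ converge geometrically to $X$ and reach it after finitely many steps.*

To our knowledge, no larger constant has been published for this algorithm, even for $K=1$. In that case, HTP needs a number of iterations at most proportional to $s$ under a restricted isometry condition [3], and it also succeeds when $\delta_{2s}<1/\sqrt7$ [17]. For Iterative Hard Thresholding, Zhao and Luo [18] obtained $\delta_{3s}<(\sqrt5-1)/2\approx0.618$.

Better constants are available for the convex program
$$\underset{Z\in\mathbb R^{N\times K}}{\text{minimize}}\ \sum_{i=1}^N\|Z_{(i)}\|_2\quad\text{subject to }AZ=Y.\tag{1}$$
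Cai and Zhang [5] established the sharp condition
$$\delta_t<\sqrt{1-s/t},\qquad t\ge4s/3,\tag{2}$$
for $K=1$, and it carries over to every $K$ by [14].

None of these conditions improves with the rank of $X$, although a higher rank makes the problem easier [6]. When the rank equals $s$, the MUSIC algorithm needs only $\delta_{s+1}<1$ [11]. Guarantees for intermediate ranks $r$ typically assume that any $r$ nonzero rows of $X$ are linearly independent [13, 15]. Under this assumption, and for normalized columns, Kim, Wang, Nguyen, and Shim [13] obtained the condition $\delta_{s+1}<\sqrt r/(\sqrt{s+r/4}+\sqrt{r/4})$. Its order is lower than the ones considered here, but its constant stays below $0.619$ for all $r\le s$.

We show that a thresholding pursuit with memory attains (2) in fewer than $t$ iterations. We then show that the sparsity in this guarantee can be traded for twice the rank defect $s-r$.

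## 2. ROW-SPARSE RECOVERY WITH CUMULATIVE SCORES

The constants we aim for require a change in the algorithm. To see this, let $A^\top A$ equal the identity except for the entries $2/3$ at positions $(1,s+1)$ and $(s+1,1)$, so that $\delta_{3s}=2/3$. Let $X$ consist of the $s\times s$ identity followed by zero rows, and start SHTP from the least squares solution on $\{2,\dots,s+1\}$. In (SHTP$_1$), row $1$ has norm $5/9$, row $s+1$ has norm $2/3$, and the rows in between have norm $1$. The wrong support is therefore kept forever, even though $X$ has rank $s$.

We retain the least squares step and give each index a score which records its past correlations with the residual. We call the result Cumulative Hard Thresholding Pursuit (CHTP).

**The iteration.** Choose an index set $S^{[0]}$, possibly empty. Let $\mathbf c^{[0]}\in\mathbb R^N$ be its indicator vector, and let $X^{[0]}$ be the least squares solution supported on it. At iteration $n$, form
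$$q_i^{[n]}:=\|(A^\top(Y-AX^{[n]}))_{(i)}\|_2^2,\qquad 1\le i\le N.$$
If $\mathbf q^{[n]}=0$, stop. Otherwise, set
$$\mathbf c^{[n+1]}=\mathbf c^{[n]}+\eta_n\mathbf q^{[n]},\qquad \eta_n:=\min_{i:\,q_i^{[n]}>0}\frac{1-c_i^{[n]}}{q_i^{[n]}},\tag{CHTP$_0$}$$
$$S^{[n+1]}=\big\{\text{indices of }|S^{[n]}|+1\text{ largest }c_i^{[n+1]}\big\},\tag{CHTP$_1$}$$
$$X^{[n+1]}=\operatorname{argmin}\big\{\|Y-AZ\|_F,\ \operatorname{supp}(Z)\subseteq S^{[n+1]}\big\}.\tag{CHTP$_2$}$$
Ties in (CHTP$_1$) are resolved by keeping $S^{[n]}$ and adding one index that attains the minimum in (CHTP$_0$). This index is new, because the normal equations make $\mathbf q^{[n]}$ vanish on $S^{[n]}$. Throughout the run, we thus have
$$0\le c_i^{[n]}\le1\ \text{ for all }i,\qquad c_i^{[n]}=1\ \text{ for }i\in S^{[n]}.\tag{3}$$

A support that grows by one index per iteration already appears in Graded HTP [3]. Raising scores until one of them saturates is the primal-dual device used for covering problems in [2]. In sparse recovery, inverse scale space methods accumulate signed correlations [4]. Closest in spirit is the work of Axiotis and Sviridenko [1], who update regularization weights with squared coefficients and compare the weight spent on and off the true support.

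**The initialization.** To exploit the rank, we choose $S^{[0]}$ by screening the columns $\mathbf a_1,\dots,\mathbf a_N$ of $A$. Fix an integer $\ell\ge1$, and let $\mathbf b_i$ be the orthogonal projection of $\mathbf a_i$ onto $\operatorname{range}(Y)^\perp$. For each $j$, run $\ell$ iterations of CHTP from the empty set, with the single data vector $\mathbf b_j$ and the columns $\mathbf b_i$, $i\ne j$. If $\mathbf u^{[n]}$ and $\eta_n$ are the residuals and step sizes of this run, put
$$\tau_j:=\sum_{n=0}^{\ell-1}\eta_n\langle\mathbf b_j,\mathbf u^{[n]}\rangle^2.\tag{4}$$
This is the score accumulated by the excluded index $j$. If the run stops before completing $\ell$ iterations, put $\tau_j:=0$ when its last residual is zero, and $\tau_j:=\infty$ otherwise.

The vectors $\mathbf b_i$ are those of MUSIC [11], which tests whether $\mathbf b_j=0$. Representing each column by the other ones is familiar from subspace clustering [10] and from the search for sparse vectors in a subspace [9].

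We can now state the main result.

**Theorem 2.** *Let $0\le r<s$ be integers, and set*
$$\sigma:=\min\{s,\,2(s-r)\}.$$
*Suppose that, for some integer $t$ with $s+\sigma\le t\le N$, the matrix $A\in\mathbb R^{m\times N}$ satisfies*
$$\delta_t<\sqrt{\frac{t-s}{t-s+\sigma}}.\tag{5}$$
*If $\sigma=s$, take $S^{[0]}=\emptyset$. Otherwise, take for $S^{[0]}$ the indices of $s-\sigma$ smallest $\tau_j$, computed with $\ell=t-s-1$. Then, for every $s$-row-sparse $X\in\mathbb R^{N\times K}$ of rank at least $r$, CHTP with $Y=AX$ stops at $X$ after at most*
$$\frac{\sigma}{1-\delta_t^2}\tag{6}$$
*iterations.*

The choice $r=0$ covers all $s$-row-sparse matrices and involves no screening. It shows that each of the conditions
$$\delta_{3s}<\sqrt{2/3}\approx0.816,\qquad\qquad\delta_{2s}<1/\sqrt2\approx0.707$$
is sufficient. Under the hypothesis of Theorem 1, fewer than $3s/2$ iterations are needed, whatever the sizes of the rows of $X$.

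For $r>s/2$, condition (5) is strictly weaker than (2). For instance, $\delta_{3s-2r}<1/\sqrt2$ is sufficient, and so is $\delta_{3s}<\sqrt{s/(2s-r)}$. The admissible bounds on $\delta_{3s}$ compare as follows.

| $r/s$ | $\le1/2$ | $0.75$ | $0.9$ | $0.99$ |
|---|---|---|---|---|
| SHTP, Theorem 1 | 0.577 | 0.577 | 0.577 | 0.577 |
| Program (1) | 0.816 | 0.816 | 0.816 | 0.816 |
| CHTP, Theorem 2 | 0.816 | 0.894 | 0.953 | 0.995 |

In particular, $1-\delta_{3s}^2\ge(s-r)/s$ always suffices. This linear dependence on the rank defect is comparable to what (2) gives for single vectors. Indeed, the recovery of a nonzero $(s-r+1)$-sparse vector $\mathbf x$ from $A\mathbf x$ is an instance of the rank-$r$ problem, with the block diagonal matrices $\operatorname{diag}(A,I_{r-1})$ and $\operatorname{diag}(\mathbf x,I_{r-1})$. For such a vector, (2) requires $1-\delta_{3s}^2>(s-r+1)/(3s)$.

One may also keep the selection rule of SHTP and use the scores only as a safeguard.

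**Corollary 1.** *Start CHTP from the empty set, and carry out (CHTP$_2$) on the union of $S^{[n+1]}$ and of the $s$ indices selected by (SHTP$_1$). If $\delta_{3s}<1/\sqrt2$, then every $s$-row-sparse matrix is recovered in fewer than $2s$ iterations.*

An iteration of CHTP involves the same kind of work as an iteration of SHTP, namely forming row norms and solving a least squares problem, here on fewer than $t$ columns. Updating the scores takes $O(N)$ further operations. The screening is more expensive. Once the $\mathbf b_i$ are known, it consists of $N$ independent runs on single vectors, for a total of $O(N^2mt)$ arithmetic operations.

Section 4 shows that, for $r=0$, the guarantee is robust and its constant is sharp for CHTP. The screening is analyzed only for exact data, and we do not claim that the factor $2$ in $\sigma$ is optimal.

## 3. PROOF OF THEOREM 2

The restricted isometry property enters through the following form of the classical Kantorovich inequality.

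**Lemma 1.** *Suppose that $\delta:=\delta_t<1$. Let $|W|\le t$, let $Z$ be a matrix with $\operatorname{supp}(Z)\subseteq W$, and set $\Gamma:=A_W^\top AZ$. Then*
$$(1-\delta^2)\,\|\Gamma\|_F^2\,\|Z\|_F^2\le\|AZ\|_F^4,\tag{7}$$
$$\|\Gamma-(1-\delta^2)Z_{(W)}\|_F\le\delta\,\|\Gamma\|_F.\tag{8}$$

*Proof.* Every eigenvalue $\lambda$ of $G:=A_W^\top A_W$ satisfies $(\lambda-1)^2\le\delta^2$. Hence $2G-G^2-(1-\delta^2)I$ is positive semidefinite. As $\Gamma=GZ_{(W)}$, this gives
$$\|\Gamma\|_F^2+(1-\delta^2)\|Z\|_F^2\le2\langle\Gamma,Z_{(W)}\rangle_F=2\|AZ\|_F^2.$$
The inequality of arithmetic and geometric means yields (7). Multiplying the display by $1-\delta^2$ and rearranging yields the square of (8). □

For the rest of the section, fix a set $S\supseteq\operatorname{supp}(X)$ with exactly $s$ elements. Write $q(T):=\sum_{i\in T}q_i$, and put
$$\delta:=\delta_t,\qquad\theta:=\frac{\delta^2}{1-\delta^2}.$$
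Condition (5) is equivalent to
$$\theta\sigma<t-s.\tag{9}$$
The first step of the proof shows that CHTP succeeds whenever $S^{[0]}\subseteq S$. The other two steps show that the screening delivers such a set.

**Step 1: few wrong indices are selected.** Assume that $S^{[0]}\subseteq S$ and $|S\setminus S^{[0]}|=\sigma$. Consider an iterate $n$ for which $F:=S^{[n]}\setminus S$ has at most $t-s$ elements, and set $W:=S\cup F$. We apply Lemma 1 to all earlier iterates with this one set $W$.

For $k<n$, the matrix $Z:=X-X^{[k]}$ is nonzero and is supported on $S\cup S^{[k]}\subseteq W$. The rows of $A^\top AZ$ indexed by $S^{[k]}$ vanish, so
$$\|AZ\|_F^2=\big\langle(A^\top AZ)_{(S)},Z_{(S)}\big\rangle_F\le\sqrt{q^{[k]}(S)}\ \|Z\|_F.$$
Inserting this in (7) gives $(1-\delta^2)\,q^{[k]}(W)\le q^{[k]}(S)$, and therefore
$$q^{[k]}(F)\le\theta\,q^{[k]}(S).\tag{10}$$
We multiply by $\eta_k$ and sum over $k<n$. By (3), each score in $F$ has risen from $0$ to $1$, while the scores in $S$ have risen by at most $\sigma$ in total. Thus
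$$|F|=\sum_{k<n}\eta_kq^{[k]}(F)\le\theta\sum_{k<n}\eta_kq^{[k]}(S)\le\theta\sigma<t-s.\tag{11}$$

The quantity $|S^{[n]}\setminus S|$ starts at zero and grows by at most one per iteration. By (11), it never reaches $t-s$, so (11) holds during the entire run. Each iteration adds a new index, whence
$$n=|S^{[n]}\setminus S^{[0]}|\le\sigma+\theta\sigma=\frac{\sigma}{1-\delta^2}.$$
The algorithm must therefore stop within (6) iterations. When it does, we have $A^\top A(X-X^{[n]})=0$, hence $A(X-X^{[n]})=0$. Since $|S\cup S^{[n]}|<t$ and $\delta_t<1$, it follows that $X^{[n]}=X$.

This step did not use the assumption $t\ge s+\sigma$. It proves the theorem when $\sigma=s$, in fact for every $t>s$. From now on, we suppose that $\sigma=2d<s$, where $d:=s-r\ge1$. Note that $\ell=t-s-1\ge\sigma-1\ge1$.

**Step 2: indices outside $S$ have large screening values.** We claim that
$$\tau_j>\sigma-1\qquad\text{for all }j\notin S.\tag{12}$$
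Fix $j\notin S$. Denote by $L^{[n]}$ the index sets of its screening run, and by $\mathbf q^{[n]}$ the squared correlations in that run. The residual $\mathbf u^{[n]}$ equals $\mathbf b_j$ minus a combination of the $\mathbf b_i$, $i\in L^{[n]}$. Each difference $\mathbf a_i-\mathbf b_i$ belongs to $\operatorname{range}(Y)\subseteq\operatorname{range}(A_S)$. As $j\notin S\cup L^{[n]}$, we can write
$$\mathbf u^{[n]}=A\mathbf z^{[n]},\qquad\operatorname{supp}(\mathbf z^{[n]})\subseteq S\cup\{j\}\cup L^{[n]},\qquad z_j^{[n]}=1.$$
This support has at most $s+1+\ell=t$ elements, so $\mathbf u^{[n]}\ne0$. If the run stops early, then $\tau_j=\infty$ and (12) holds.

Otherwise, let $L:=L^{[\ell]}$ and $W:=S\cup\{j\}\cup L$. The residual $\mathbf u^{[n]}$ is orthogonal to $\operatorname{range}(Y)$ and to the $\mathbf b_i$, $i\in L^{[n]}$. Consequently,
$$\langle\mathbf a_i,\mathbf u^{[n]}\rangle=\langle\mathbf b_i,\mathbf u^{[n]}\rangle\ \text{ for all }i,\qquad\langle\mathbf b_j,\mathbf u^{[n]}\rangle=\|\mathbf u^{[n]}\|_2^2.$$
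We apply (7) to $\mathbf z^{[n]}$, use $\|\mathbf z^{[n]}\|_2\ge1$, and keep only the indices in $\{j\}\cup L$ on the left. We obtain
$$(1-\delta^2)\big(\langle\mathbf b_j,\mathbf u^{[n]}\rangle^2+q^{[n]}(L)\big)\le\langle\mathbf b_j,\mathbf u^{[n]}\rangle^2,$$
that is, $q^{[n]}(L)\le\theta\langle\mathbf b_j,\mathbf u^{[n]}\rangle^2$. Summing with the weights $\eta_n$ and using (3), we find $\ell\le\theta\tau_j$. In view of (9) and of $t-s\ge\sigma$, this implies
$$\tau_j>\frac{\sigma\ell}{t-s}=\sigma-\frac{\sigma}{t-s}\ge\sigma-1.$$

**Step 3: few indices in $S$ have large screening values.** We claim that fewer than $2d$ indices $j\in S$ satisfy $\tau_j>2d-1$. Suppose instead that this inequality holds on a set $T\subseteq S$ with $|T|=2d$. For each $j\in T$, we construct a vector $\mathbf v_j\in\mathbb R^m$ such that
$$\langle\mathbf b_j,\mathbf v_j\rangle=1,\qquad\langle\mathbf b_i,\mathbf v_j\rangle^2<\frac1{2d-1}\quad\text{for }i\ne j.\tag{13}$$

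If $\tau_j=\infty$, the last residual $\mathbf u$ of the run is nonzero and orthogonal to every $\mathbf b_i$, $i\ne j$. Since $\langle\mathbf b_j,\mathbf u\rangle=\|\mathbf u\|_2^2$, we can take $\mathbf v_j:=\mathbf u/\|\mathbf u\|_2^2$. If $\tau_j<\infty$, the run has completed its $\ell$ iterations, and we take
$$\mathbf v_j:=\frac1{\tau_j}\sum_{n<\ell}\eta_n\langle\mathbf b_j,\mathbf u^{[n]}\rangle\,\mathbf u^{[n]}.$$
Then $\langle\mathbf b_j,\mathbf v_j\rangle=1$ by (4). For $i\ne j$, the Cauchy–Schwarz inequality gives
$$\langle\mathbf b_i,\mathbf v_j\rangle^2\le\frac1{\tau_j}\sum_{n<\ell}\eta_n\langle\mathbf b_i,\mathbf u^{[n]}\rangle^2\le\frac1{\tau_j},$$
because the sum is the final score of $i$ in this run. This establishes (13).

We conclude with the trace argument behind the Welch bound [16]. As $A_S$ is injective, $\operatorname{range}(Y)$ is a subspace of dimension at least $r$ of the $s$-dimensional space $\operatorname{range}(A_S)$. The vectors $\mathbf b_i$, $i\in S$, therefore span a space of dimension at most $d$. Hence the matrix $M:=(\langle\mathbf b_i,\mathbf v_j\rangle)_{i,j\in T}$ has rank at most $d$. Its trace is at most the sum of its singular values, so (13) leads to
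$$4d^2=(\operatorname{tr}M)^2\le d\,\|M\|_F^2<d\Big(2d+\frac{2d(2d-1)}{2d-1}\Big)=4d^2.$$
This contradiction proves the claim.

Thus more than $s-\sigma$ indices satisfy $\tau_j\le\sigma-1$, and by (12) all such indices lie in $S$. It follows that $S^{[0]}\subseteq S$ and $|S\setminus S^{[0]}|=\sigma$. Step 1 now completes the proof of Theorem 2. □

*Proof of Corollary 1.* Let $H^{[k]}$ be the additional set used to compute $X^{[k]}$, with $H^{[0]}=\emptyset$. Repeat Step 1 with $t=2s$, $\sigma=s$, and $\delta=\delta_{3s}$, taking $W=S\cup F\cup H^{[k]}$ at iterate $k$. This set has at most $3s$ elements, and $\mathbf q^{[k]}$ vanishes on $S^{[k]}\cup H^{[k]}$. Hence (10) and (11) hold with $\theta<1$, and the run stops after fewer than $2s$ iterations. The final error is $3s$-row-sparse and is annihilated by $A$, so it is zero. □

## 4. ROBUSTNESS AND SHARPNESS

In this section, CHTP starts from the empty set. For inexact data, we run $t-1$ iterations, or fewer if the algorithm stops. We truncate each iterate to $s$ rows of largest norm, and we let $\widehat X$ be a truncation with the smallest residual. No knowledge of the noise level is required.

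**Theorem 3.** *Suppose that $2s\le t\le N$ and $\delta_t<\sqrt{1-s/t}$. For every $s$-row-sparse $X$ and every $E\in\mathbb R^{m\times K}$, the data $Y=AX+E$ yield*
$$\|\widehat X-X\|_F\le C\,\|E\|_F,$$
*where $C$ depends only on $\delta_t$ and $s/t$.*

A matrix that is only approximately row-sparse is handled by including the measurements of its small rows in $E$.

*Proof.* Write $\varepsilon:=\|E\|_F$ and $\delta:=\delta_t$, and fix $S\supseteq\operatorname{supp}(X)$ with $|S|=s$. Let $\delta'$ be the midpoint of $\delta$ and $\sqrt{1-s/t}$, and put
$$C_0:=\frac1{1-\delta}\Big(2+\frac3{\delta'-\delta}\Big).$$
We first show that $\|X-X^{[n]}\|_F\le C_0\varepsilon$ for some iterate $n\le t-1$. Suppose that no such iterate exists. Take any iterate $n\le t-1$ and any $W\supseteq S\cup S^{[n]}$ with $|W|\le t$, and set
$$Z:=X-X^{[n]},\qquad\Gamma':=A_W^\top(Y-AX^{[n]}).$$
Since $\|\Gamma'-A_W^\top AZ\|_F\le\sqrt2\,\varepsilon$, we have
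$$\|\Gamma'\|_F\ge(1-\delta)\|Z\|_F-\sqrt2\,\varepsilon>\frac{3\varepsilon}{\delta'-\delta}.$$
In particular, the algorithm does not stop at this iterate. Moreover, $\Gamma'$ vanishes on $S^{[n]}$ and $Z$ vanishes outside $S\cup S^{[n]}$, so (8) gives
$$\sqrt{q^{[n]}(W\setminus S)}\le\|\Gamma'-(1-\delta^2)Z_{(W)}\|_F\le\delta\|\Gamma'\|_F+3\varepsilon\le\delta'\sqrt{q^{[n]}(W)}.$$
This is (10) with $\theta$ replaced by $\delta'^2/(1-\delta'^2)<(t-s)/s$. By induction as in Step 1, the run can be continued up to $S^{[t]}$ with fewer than $t-s$ indices outside $S$. This contradicts $|S^{[t]}|=t$.

Hence some iterate is within $C_0\varepsilon$ of $X$. Its truncation is a best $s$-row-sparse approximation to it, and so lies within $2C_0\varepsilon$ of $X$. The residual of this truncation is at most $(2\sqrt2\,C_0+1)\varepsilon$, and the same bound then holds for $\widehat X$. As $\widehat X-X$ is $2s$-row-sparse, we conclude that
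$$\sqrt{1-\delta}\,\|\widehat X-X\|_F\le\|A(\widehat X-X)\|_F\le(2\sqrt2\,C_0+2)\,\varepsilon.\qquad\square$$

Our last result uses matrices with a one-dimensional kernel, of the kind employed for $\ell_1$-minimization in [7, 5]. Its statement about (1) reflects the rank blindness observed in [6].

**Proposition 1.** *Let $\lambda\ge2$ be an integer, and let $\delta>\sqrt{1-1/\lambda}$. For all large $s$, there is a matrix $A$ with $\delta_{\lambda s}<\delta$ for which CHTP started from the empty set fails on an $s$-sparse vector. For the same matrix, the program (1) fails on an $s$-row-sparse matrix of each rank between $1$ and $s$.*

*Proof.* Put $u:=\lambda-1+\sqrt{\lambda(\lambda-1)}$, $p:=\lfloor us\rfloor$, and $a:=(p+1)/s>1$. Let $\mathbf v\in\mathbb R^{s+p}$ equal $a$ on $S:=\{1,\dots,s\}$ and $-1$ elsewhere. Choose $A$ so that
$$A^\top A=\gamma\big(I-\mathbf v\mathbf v^\top/\|\mathbf v\|_2^2\big),\qquad\gamma>0.$$
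The eigenvalues of the principal submatrices of size $\lambda s$ lie in $[\gamma/\kappa,\gamma]$, where
$$\kappa:=\frac{a^2s+p}{p+s-\lambda s}\ \xrightarrow[s\to\infty]{}\ \frac{u^2+u}{u+1-\lambda}=\big(\sqrt\lambda+\sqrt{\lambda-1}\big)^2.$$
With $\gamma:=2\kappa/(\kappa+1)$, we get $\delta_{\lambda s}\le(\kappa-1)/(\kappa+1)$, which tends to $\sqrt{1-1/\lambda}$.

Let $\mathbf x$ be the indicator vector of $S$. Suppose that $S^{[n]}$ consists of $n<p$ indices outside $S$. Let $\mathbf v'$ be $\mathbf v$ with its entries on $S^{[n]}$ set to zero, and let $\mu:=\langle\mathbf x,\mathbf v'\rangle/\|\mathbf v'\|_2^2$. The vector $\mathbf z:=\mu(\mathbf v'-\mathbf v)$ is supported on $S^{[n]}$, and
$$A^\top A(\mathbf x-\mathbf z)=\gamma(\mathbf x-\mu\mathbf v')$$
vanishes there. Hence $\mathbf z$ is the current iterate. Up to the common factor $\gamma/(a^2s+p-n)$, the displayed correlations equal $p-n$ on $S$ and $p+1$ at the unselected indices outside $S$.

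The first iteration thus raises every score outside $S$ to $1$ and leaves those in $S$ below $1$. The following step sizes are zero, and the $p$ indices outside $S$ are selected one after the other. The algorithm then stops at $\mathbf x-\mathbf v/a\ne\mathbf x$.

Finally, $\|\mathbf x-\mathbf v/a\|_1=p/a<s=\|\mathbf x\|_1$. Take $K=s$, and let $\mathbf e_1$ be the first canonical vector of $\mathbb R^K$. For any $X$ supported on $S$ and close enough to $\mathbf x\mathbf e_1^\top$, the matrix $X-\mathbf v\mathbf e_1^\top/a$ is feasible for (1) and has a smaller objective value than $X$. Such matrices $X$ exist with every rank between $1$ and $s$. □
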